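# COORDINATE STARVATION IN UNDAMPED ADAM-PRECONDITIONED CLIPPING: A TIGHT 4/3 EXPONENT ON LINEAR LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SCP-Clip privatizes each layer's gradient in a space rescaled by Adam's second moments, and adjusts one scalar per layer by feedback. We determine how far a better scale rule or optimizer can improve this design on a linear loss. Let $s\in[1/d,1]$ be the largest per-step signal-to-noise ratio of a layer with $d$ coordinates. Clipping without preconditioning finds the descent direction in $\Theta(1/s)$ steps. With the coordinate-wise preconditioner, its standard initialization and a negligible numerical stabilizer, every scale rule and every post-processing of the releases needs $\Omega(s^{-4/3})$ steps. An explicit schedule achieves $O(s^{-4/3}+\log d)$. SCP-Clip's own rule needs $s^{-2}$ steps up to logarithms, for fixed hyperparameters in a range containing its published ones, a polynomially small stabilizer and $\log^2d/d\le s\le\log^{-5}d$. The cause is that privacy noise enters the preconditioner multiplicatively and leaves most coordinates almost none of the clipping budget. The results do not cover the Kronecker variant used in SCP-Clip's experiments.

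## 1 INTRODUCTION

Differentially private gradient methods bound each example's gradient and perturb the batch sum with Gaussian noise (Abadi et al., 2016). Doing this one layer at a time saves memory but can cost accuracy (He et al., 2023). SCP-Clip (Anonymous, 2026) aims to recover that accuracy by clipping in a preconditioned space. As in scale-then-privatize (Ganesh et al., 2025), the preconditioner comes from Adam's second moments of earlier private gradients. SCP-Clip multiplies it by a feedback-controlled scalar in each layer.

This preconditioner costs no privacy, but its effect on utility is not settled. The utility theorem of Anonymous (2026, Theorem 4.2) controls how well the scalar tracks its equilibrium. It leaves the noise term as a function of the preconditioners that the algorithm happens to produce. We ask what the design can achieve with the best scale rule, the best second-moment decay and the best use of its outputs.

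The answer is a polynomial slowdown, even when all examples have the same constant gradient. Our results concern the coordinate-wise algorithm with a negligible stabilizer, when the noise is at least as large as the signal.

1. For every loss, dataset and scale rule, we bound the share of the preconditioner that a coordinate receives (Theorem 4.1).
2. On a linear loss, we show that the optimal number of steps has exponent exactly $4/3$ in $1/s$, apart from an additive $\log d$. The lower bound applies to every function of the released data (Theorem 4.2).
3. We show that fast early adaptation raises the lower bound to nearly $s^{-2}$ under any initialization. SCP-Clip's feedback triggers this case under the conditions of Corollary 4.4.

Table 1: Steps needed for constant progress on the linear task. The gain is defined in (2), and Section 4 gives the full conditions.

| Preconditioner | Initialization | Scale rule | Steps |
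|---|---|---|---|
| None | – | Fixed | $\Theta(s^{-1})$ |
| Adam | Standard | Any | $\Omega(s^{-4/3})$ |
| Adam | Standard | Gain $T^{-1/2}$ | $O(s^{-4/3}+\log d)$ |
| Adam | Standard | SCP-Clip's feedback | $\tilde\Omega(s^{-2})$ |
| Adam | Equal second moments | Gain $T^{-1/2}$ | $O(s^{-1})$ |

## 2 PRELIMINARIES

**Preconditioned clipping.** Fix a layer with $d$ coordinates and threshold $C_l$. Let $C=(\sum_lC_l^2)^{1/2}$, let $\sigma$ be the noise multiplier, and let every batch contain $B$ examples. Given a positive diagonal matrix $P_t$, step $t$ releases

$$Y_t=w_t+Z_t,\qquad w_t=\frac1{\sigma C}\sum_{i=1}^B\operatorname{Clip}(P_tg_t^{(i)},C_l),\qquad Z_t\sim\mathcal N(0,I_d),$$

where $\operatorname{Clip}(z,C_l)=z\min\{1,C_l/\|z\|_2\}$. Thus

$$\|w_t\|_2^2\le sd,\qquad s=\frac{m^2}{d},\qquad m=\frac{BC_l}{\sigma C}.$$

We assume $1/d\le s\le1$ throughout. For illustration, a $768\times768$ layer with $B=1024$, $\sigma=1$ and 102 equal thresholds has $s\approx0.017$.

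Algorithm 1 of Anonymous (2026) starts from $P_1=I$ and $v_0=0$, which we call the *standard initialization*. With $\beta\in(0,1)$ denoting Adam's $\beta_2$, it sets

$$\tilde g_t=\frac{\sigma C}{B}P_t^{-1}Y_t,\qquad v_t=\beta v_{t-1}+(1-\beta)\tilde g_t^{\,2},\qquad P_{t+1}=\operatorname{diag}\frac{\rho_{t+1}}{\sqrt{\hat v_t}+\epsilon_{\rm num}},\tag{1}$$

where $\hat v_t=v_t/(1-\beta^t)$. The *transcript* consists of the gradient and norm-slack releases of all layers, together with the algorithm's own random choices. A *scale rule* is any way of choosing $\rho_t>0$ from the past transcript.

**Definition 1 (Share).** *The share of coordinate $j$ at step $t$ is $a_{j,t}=dP_{t,jj}^2/\|P_t\|_F^2$.*

Shares average to one, and all equal one without preconditioning.

**The linear task.** Draw $\xi$ uniformly from $\{\pm1\}^d$. Every example has loss $G\langle\xi,\theta\rangle$ in this layer's parameters, plus terms for the other layers that do not involve $\xi$. The magnitude $G\ge C_l/\sqrt d$ is known. After $T$ steps, any function of the transcript outputs $\hat\theta$ with $\|\hat\theta\|_2\le1$. Its *progress* is

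$$\operatorname{Prog}=-\mathbb E\langle\xi,\hat\theta\rangle/\sqrt d .$$

This is the expected fraction of the possible loss decrease on the unit ball. If $\hat\theta$ is an optimizer's normalized displacement, it is the expected cosine with the descent direction.

**Notation.** We write $\operatorname{avg}$ for the average over coordinates. The tolerance $\delta\in(0,1)$ is not a privacy parameter. The positive constants $c_\delta$ (small) and $\kappa_\delta$ (large) depend only on $\delta$ and may change between statements.

## 3 STARVATION IN THE PRECONDITIONED SPACE

### 3.1 THE SECOND MOMENT IS A PRODUCT

Put $\omega_{j,t}=\epsilon_{\rm num}/\sqrt{\hat v_{j,t-1}}$. For $t\ge2$, substitution in (1) gives

$$v_{j,t}=\beta v_{j,t-1}\left(1+k_t(1+\omega_{j,t})^2Y_{j,t}^2\right),\qquad k_t=\frac{1-\beta}{\beta(1-\beta^{t-1})}\left(\frac{\sigma C}{B\rho_t}\right)^2.\tag{2}$$

We call $k_t$ the *gain* and write $h_t=\min\{k_t,1\}$. Choosing the scale is the same as choosing the gain.

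The leading factor $\beta$ is common to all coordinates. When the stabilizer vanishes, it cancels from the shares, so the moving average does not forget old noise. In particular, $v_{j,1}\propto Y_{j,1}^2$, and this factor remains in $v_{j,t}$ at all later times. The few coordinates whose first release was nearly zero take almost the whole budget.

### 3.2 REPAIR COMPETES WITH DIFFUSION

The following informal calculation explains the exponent. Signal in a coordinate raises its second moment and lowers its share. With a constant gain $k\le1$, the total correction available to $\log v_j$ over $T$ steps averages about $skT$. This suffices to repair the worst fraction $q\approx skT$ of the initial values. The average of $1/v_j$ is then still about $1/q$ times its typical value, so a typical share is about $q$.

A larger gain speeds up the repair, but also gives each $\log v_j$ a random fluctuation of size $k\sqrt T$. The best choice is therefore $k\approx T^{-1/2}$. A typical coordinate then collects total squared signal $sT\cdot s\sqrt T$, which reaches one at $T\approx s^{-4/3}$.

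## 4 ANALYSIS

**Condition (negligible stabilizer).** At the steps considered, $\omega_{j,t}\le s$ for all $j$.

This always holds when $\epsilon_{\rm num}=0$. Some such condition is necessary, because a dominant stabilizer turns the preconditioner into a multiple of the identity. Define

$$T_*=\frac{c_\delta\,s^{-2}}{\log^{p}(2/s)},$$

where $p$ is an absolute constant fixed in Appendix A.

### 4.1 Shares for Arbitrary Losses

**Theorem 4.1 (Coordinate starvation).** *Assume the standard initialization and a negligible stabilizer. Take any loss, dataset, optimizer, $\beta$ and scale rule, and let $T\le T_*$. For each coordinate $j$, with probability at least $1-\delta$,*

$$a_{j,t+1}\le\kappa_\delta\,s\sqrt T\,\exp\left(-\sqrt{h_2^2+\dots+h_t^2}\right)\qquad\text{for all }1\le t<T.$$

*Proof sketch.* We split $\log v_{j,t}$ into its initial value, a common drift, a martingale and a nonnegative correction. Among the coordinates that start low, a second-moment argument finds many whose martingales are also low. The total correction is too small to lift all of them, so they keep the share of $j$ small. Appendix A gives the proof.

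**Explanation of the theorem.** On the linear task, the ratio of noise energy to signal energy in $\tilde g_t$ is at least $s^{-1}\operatorname{avg}_j(1/a_{j,t})$. Without preconditioning it is $s^{-1}$. Small shares therefore inflate the noise term in SCP-Clip's utility bound relative to the retained signal, however accurately the scale is tracked.

### 4.2 The Optimal Number of Steps

Large noise in single steps would be harmless if the coordinates took turns receiving the budget. The next theorem shows that they do not take turns quickly enough.

**Theorem 4.2 (Tight exponent).** *Consider the linear task.*

*(a) With the standard initialization and a negligible stabilizer, every $\beta$, scale rule and output has $\operatorname{Prog}\le\delta$ whenever $T\le c_\delta s^{-4/3}$.*

*(b) Take the standard initialization, $\epsilon_{\rm num}=0$, $T\ge\kappa_\delta(s^{-4/3}+\log d)$ and $\beta\le1/(1+T^{-1/2})$. The deterministic scale schedule with gain $k_t=T^{-1/2}$ admits an explicit output with $\operatorname{Prog}\ge1-\delta$.*

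*(c) If every $v_{j,1}$ is reset to $(1-\beta)(\sigma C/B)^2$, then (b) holds already for $T\ge\kappa_\delta/s$.*

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C. Since the output is arbitrary, (a) covers all learning rates, momentum rules and averaging schemes. SCP-Clip is charged the same privacy cost per step as unpreconditioned clipping, so the extra steps also consume privacy budget.

### 4.3 Fast Adaptation and SCP-Clip's Feedback

Part (c) uses both a new initialization and a small gain. A new initialization alone is not enough.

**Theorem 4.3 (Nearly quadratic lower bound).** *Consider the linear task and deterministic times $1\le t_0<t_1\le c_\delta/s$. The positive diagonal matrices $P_1,\dots,P_{t_0}$ and the positive vector $v_{t_0}$ may be computed from the available transcript in any way. Suppose that later steps follow (1) with a negligible stabilizer, and that*

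$$\sum_{t=t_0+1}^{t_1}h_t^2\ge\log^2(1/s).\tag{3}$$

*Then every output has $\operatorname{Prog}\le\delta$ for all $T\le T_*$. If the stabilizer condition and (3) hold together only with probability $1-\pi$, the bound is $\delta+3\sqrt\pi$. For the standard initialization and $t_0=1$, it suffices that $t_1\le c_\delta s^{-4/3}$.*

For small $s$ and the standard initialization, any constant gain of at least $\kappa_\delta s^{2/3}\log(1/s)$ satisfies these hypotheses. When $\log d\le s^{-4/3}$, the optimal schedule in Theorem 4.2 has gain of order $s^{2/3}$. Raising that gain by a logarithmic factor thus raises the number of steps from $s^{-4/3}$ to $\tilde\Omega(s^{-2})$.

SCP-Clip starts from $\rho_1=1$ and uses the rule

$$\log\rho_{t+1}=\log\rho_t+\eta_\rho\left(\hat s_1-\Pi_{[0,1]}\frac{1+\hat s_K/C_l}{2}\right).\tag{4}$$

Here $\Pi_{[0,1]}$ is projection onto $[0,1]$, and $\hat s_1,\hat s_K$ are normalized coordinates of a $K$-dimensional slack release. Each is a number in $[0,1]$ plus $\mathcal N(0,K/m^2)$ noise. That number is zero when every example reaches the clipping threshold.

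**Corollary 4.4 (SCP-Clip).** *Fix $\delta$, $C_l$, $\beta$ and $\eta_\rho>2\log(1/\beta)$. Suppose*

$$\frac{\log^2d}{d}\le s\le\log^{-5}d,\qquad K\le m^{2/3},\qquad 1\le G\le d^7,\qquad \epsilon_{\rm num}\le Gd^{-6}.$$

*For all sufficiently large $d$, every output computed from $T\le T_*$ steps of (1) and (4) on the linear task has $\operatorname{Prog}\le\delta$.*

The published values $\eta_\rho=0.2$ and $\beta\in\{0.98,0.999\}$ satisfy the condition, as does the published formula for $K$. Taking $G=d^7$ gives a hard instance for any fixed stabilizer. Theorem 4.3 is proved in Appendix B and the corollary in Appendix D.

## 5 RELATED WORK

**Preconditioning from private gradients.** AdaCliP (Pichapati et al., 2019), GeoClip (Gilani et al., 2025), delayed preconditioning (Li et al., 2023) and DP-MacAdam (Tasnim et al., 2026) derive a clipping geometry from past releases. Their updates differ from (1), and our bounds are not claimed for them. The closest analysis is by Ganesh et al. (2025), whose scale-then-privatize method uses (1) with a fixed scale. They argue that it recovers the noiseless preconditioner up to proportionality. Theorem 4.1 shows that this can fail for nearly $s^{-2}$ steps when the stabilizer is negligible. SCP-Clip adds the slack feedback of Zou et al. (2026). We know of no earlier lower bound on the number of steps for this update that allows arbitrary scales and outputs.

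**Second moments and multiplicative noise.** Tang et al. (2024) show that isotropic privacy noise makes Adam's second moments nearly uniform. Noise shaped by those moments has the opposite effect here. Kim (2026) derives an optimization lower bound for Adam from second-moment memory, with noise from a stochastic gradient oracle. With no signal, no stabilizer and constant gain, (2) is a GARCH(1,1) recursion without intercept, whose product representation is classical (Nelson, 1990). The competition between a limited total drift and many diffusing particles also underlies Aldous's "Up the River" problem, solved by Tang & Tsai (2018). Our proofs share these two ideas but use no theorem from those works.

## 6 CONCLUSION

With the standard initialization and a negligible stabilizer, no scale calibration makes coordinate-wise Adam-preconditioned clipping match unpreconditioned clipping on the linear task. The best exponent is $4/3$. Equal initial moments together with a small gain restore exponent one.

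The results are asymptotic, and their constants are not optimized. We give no matching upper bound for Corollary 4.4. The experiments of Anonymous (2026) use a Kronecker approximation that averages log-moments across rows and columns. It does not obey (2), so our results do not contradict those experiments.

## A Proof of the Share Bound

Let $\mathcal F_{t-1}$ contain the data and everything drawn before the noise of step $t$, including that step's scale and batch. Then $k_t$, $\omega_t$ and $w_t$ are $\mathcal F_{t-1}$-measurable. In all proofs we take $\delta\le1/100$ and rescale it at the end.

We use two standard facts.

- **Ville's inequality.** A nonnegative supermartingale of initial mean $a$ ever exceeds $a/\delta$ with probability at most $\delta$.
- **Poisson representation.** For standard normal $Z$, the variable $(Z+w)^2$ has the law of $U^2+W$. Here $U$ is standard normal, and $W$ is an independent sum of a $\operatorname{Poisson}(w^2/2)$ number of independent $\chi_2^2$ variables.

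**Lemma A.1 (One step).** *There are absolute constants $0<c_1\le c_2$ and $c_3>0$ with the following properties. Let $k>0$, $h=\min\{k,1\}$, $\psi(k)=\mathbb E\log(1+kZ^2)$ and $X_k=\log(1+kZ^2)-\psi(k)$.*

*(a) For $|\vartheta|\le1/4$, $\ c_1\vartheta^2h^2\le\log\mathbb Ee^{\vartheta X_k}\le c_2\vartheta^2h^2$.*

*(b) For $\omega\in[0,1]$, $\ \mathbb E\log(1+k(1+\omega)^2(Z+w)^2)\le\psi(k)+5h(w^2+\omega)$.*

*(c) For $k\le1$ and $\mu=\mathbb E(1+kZ^2)^{-1}$, $\ \mathbb E(1+k(Z+w)^2)^{-1}\le\mu(1-c_3\min\{1,kw^2\})$.*

*Proof.* (a) For $k\le1$, $|X_k/h|\le Z^2+1$. For $k\ge1$, $X_k$ is the centered version of $\log(1/k+Z^2)$, so $|X_k|\le|\log Z^2|+O(1)$. Thus all $|X_k/h|$ are dominated by one variable $D$ with $\mathbb Ee^{D/3}<\infty$.

The family $X_k/h$ extends continuously to $k\in[0,\infty]$, with nonconstant limits $Z^2-1$ and $\log Z^2-\mathbb E\log Z^2$. The second derivative of $z\mapsto\log\mathbb Ee^{zX_k/h}$ is a tilted variance. It is positive and continuous on the compact set $[0,\infty]\times[-1/4,1/4]$, so it lies between two positive constants. Integrate twice and put $z=\vartheta h$.

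(b) Use the Poisson representation. By subadditivity of $\log(1+\cdot)$, each $\chi_2^2$ summand raises the expected logarithm by at most

$$\mathbb E\log\left(1+\frac{k\chi_2^2}{1+kU^2}\right)\le\min\{2k,\mathbb E\log(1+2/U^2)\}\le3h.$$

There are $w^2/2$ summands on average. The factor $(1+\omega)^2$ adds at most $3\omega\min\{1,k(Z+w)^2\}$, whose mean is at most $3\omega h(1+w^2)$.

(c) On $\{|U|\le1\}$,

$$\frac1{1+kU^2}-\frac1{1+kU^2+kW}\ge\frac{kW}{2(2+kW)}\ge\frac{1-e^{-kW}}6,$$

and elsewhere the left side is nonnegative. Now use $\mathbb Ee^{-kW}=e^{-kw^2/(1+2k)}$ and $\mu\le1$. □

The next lemma starts from an arbitrary state at time $t_0$, on which we condition. Let $Q(q)$ be the $\lceil qd\rceil$-th smallest entry of $v_{t_0}$. Define

$$V_t=\sum_{\tau=t_0+1}^th_\tau^2,\qquad u=s\sqrt T,\qquad\lambda=\frac{4(c_2+5)}{c_1},$$

and, for $i\ge0$,

$$\delta_i=\frac{\delta}{4(i+2)^2},\quad b_i=\sqrt{\log(1/\delta_i)},\quad\Gamma_i=e^{4c_2\lambda^2b_i^2},\quad q_i=\frac{176\,u\,\Gamma_i}{\delta_i^2},\quad R_i=2^iR_0.$$

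Choose $R_0\ge1$, depending only on $\delta$, so that $\lambda b_i/R_i\le1/8$ for all $i$. The *level* of time $t$ is the least $i$ with $V_t\le R_i^2$.

With $p=8+16c_2\lambda^2$, we have $q_i\le\kappa_\delta u(i+2)^{p/2}$. Since $V_t\le T$, only levels $i\le1+\log_2(1/s)$ can occur when $T\le s^{-2}$. We choose the constant in $T_*$ so that $T_*\le s^{-2}$ and $q_i\le\delta$ at all these levels. Also $ud\ge1$, so

$$q_id\ge176\,\Gamma_i/\delta_i^2.\tag{5}$$

**Lemma A.2 (Shares from an arbitrary state).** *Let $T\le T_*$, and let the stabilizer be negligible after $t_0$. For each $j$, with probability at least $1-\delta$, every $t\in[t_0,T)$ satisfies*

$$a_{j,t+1}\le\kappa_\delta\,\frac{Q(q_i)}{u\,v_{j,t_0}}\,e^{-2R_i},\qquad i=\text{the level of }t.$$

*Proof.* **1. Decomposition.** By the Poisson representation, we can enlarge the probability space to obtain variables $U_{n,t}^2\le Y_{n,t}^2$ that are independent $\chi_1^2$ across $n$, given $\mathcal F_{t-1}$. Equation (2) gives

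$$\log v_{n,t}=\log v_{n,t_0}+\sum_{\tau=t_0+1}^t\big(\log\beta+\psi(k_\tau)\big)+M_{n,t}+A_{n,t}.$$

Here $M_n$ and $A_n$ start at zero, the increments of $M_n$ are $\log(1+k_tU_{n,t}^2)-\psi(k_t)$, and $A_n$ is nondecreasing. Lemma A.1(b) yields

$$\operatorname{avg}_n\mathbb E[A_{n,t}-A_{n,t-1}\mid\mathcal F_{t-1}]\le10sh_t.$$

Fix a level $i$, and stop all processes at the last time $t\le T$ with $V_t\le R_i^2$. This is a stopping time because $V$ is predictable.

**2. Few coordinates receive a large correction.** Up to this time, Cauchy–Schwarz gives $\sum h_t\le\sqrt TR_i$. Hence $\mathbb E\operatorname{avg}_nA_n\le10uR_i$. By Markov's inequality, with probability at least $1-\delta_i$, at most $10ud/\delta_i$ coordinates ever have $A_n>R_i$.

**3. Many initially low coordinates move down.** Put

$$N_{n,t}(\vartheta)=\exp\Big(-\vartheta M_{n,t}-\sum_{\tau=t_0+1}^t\Psi(k_\tau,\vartheta)\Big),\qquad\Psi(k,\vartheta)=\log\mathbb Ee^{-\vartheta X_k}.$$

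These are mean-one martingales. They are orthogonal across $n$, because their increments are conditionally independent. For $\vartheta=\lambda b_i/R_i$, Lemma A.1(a) gives $N_{n,t}(\vartheta)^2\le\Gamma_iN_{n,t}(2\vartheta)$.

Let $I$ index the $\lceil q_id\rceil$ smallest entries of $v_{t_0}$. By Kolmogorov's maximal inequality and (5), the average of $N_{n,t}(\vartheta)$ over $I$ stays at least $1/2$, except with probability $4\Gamma_i/|I|\le\delta_i$. By Ville's inequality, the average of $N_{n,t}(\vartheta)^2$ over $I$ stays at most $\Gamma_i/\delta_i$, except with probability $\delta_i$.

On these events, Cauchy–Schwarz shows that at every time at least

$$\frac{\delta_i}{16\Gamma_i}|I|\ge\frac{11ud}{\delta_i}$$

members of $I$ have $N_{n,t}(\vartheta)\ge1/4$. Each of them satisfies

$$M_{n,t}\le-c_1\vartheta V_t+\frac{\log4}{\vartheta}\le-c_1\vartheta V_t+R_i.$$

By step 2, at least $ud$ of them also have $A_{n,t}\le R_i$.

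**4. Comparison with coordinate $j$.** Apply Ville's inequality to $N_j(b_i/R_i)$. Except with probability $\delta_i$, we have $M_{j,t}\ge-(1+c_2)b_iR_i$ throughout.

Suppose $t$ has level $i\ge1$. Then $V_t>R_i^2/4$, so $c_1\vartheta V_t\ge(c_2+5)b_iR_i$. Since $A_j\ge0$ and $b_i\ge1$, each coordinate $n$ retained in step 3 satisfies

$$M_{n,t}+A_{n,t}-M_{j,t}-A_{j,t}\le-4b_iR_i+2R_i\le-2R_i.$$

At level zero the left side is at most $(c_2+3)b_0R_0$, which depends only on $\delta$. In both cases, at least $ud$ coordinates have

$$\frac{v_{n,t}}{v_{j,t}}\le\kappa_\delta\,\frac{Q(q_i)}{v_{j,t_0}}\,e^{-2R_i}.$$

Finally, $\omega\le1$ implies $a_{j,t+1}\le4d/\sum_n(v_{j,t}/v_{n,t})$. The total failure probability is at most $\sum_i4\delta_i\le\delta$. □

**Proof of Theorem 4.1.** Take $t_0=1$, so that $v_{n,1}\propto Y_{n,1}^2$. Given the first batch, the $Y_{n,1}$ are independent, and at least half have $|w_{n,1}|\le\sqrt2$. For those coordinates, $\Pr(|Y_{n,1}|\le y)\ge y/25$ whenever $y\le1$.

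The number of coordinates with $|Y_{n,1}|\le100q_i$ therefore has mean at least $2q_id$. By Chebyshev's inequality and (5), it is at least $q_id$, except with probability $2/(q_id)\le\delta_i$. Also $\Pr(|Y_{j,1}|<\delta)\le\delta$.

Outside these events, $Q(q_i)/v_{j,1}\le(100q_i/\delta)^2$ at every level. Lemma A.2 then gives, with total failure probability at most $3\delta$,

$$a_{j,t+1}\le\kappa_\delta u(i+2)^pe^{-2R_i}\le\kappa_\delta'ue^{-R_i}\le\kappa_\delta'ue^{-\sqrt{V_t}}.\qquad\square$$

## B Proof of the Lower Bounds

On the linear task, the ratio of the preconditioned gradient norm to the threshold is $r_t=G\|P_t\|_F/C_l$. Moreover,

$$w_{j,t}=\xi_j|w_{j,t}|,\qquad w_{j,t}^2=s\,a_{j,t}\min\{1,r_t^2\}.\tag{6}$$

Both $r_t$ and $|w_{j,t}|$ are functions of the past transcript. Define

$$\mathcal E_j=\sum_{t\le T}w_{j,t}^2,\qquad S_j=\sum_{t\le T}|w_{j,t}|Y_{j,t}.$$

We call $\mathcal E_j$ the *energy* of coordinate $j$.

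**Lemma B.1 (Energy and progress).** *For $0<z\le1$, every output satisfies*

$$\operatorname{Prog}^2\le4z+\operatorname{avg}_j\Pr(\mathcal E_j>z).$$

*For $z>0$, the output $\hat\theta=-\operatorname{sign}(S)/\sqrt d$ satisfies*

$$\operatorname{Prog}\ge1-2e^{-z/2}-2\operatorname{avg}_j\Pr(\mathcal E_j<z).$$

*Proof.* Given the past, the laws of the slack release and of the other layers' releases do not depend on $\xi$. By (6), the likelihood of $\xi$ is therefore proportional to $\exp(\sum_j\xi_jS_j)$. The posterior mean of $\xi_j$ is $\tanh S_j$, so Cauchy–Schwarz gives $\operatorname{Prog}^2\le\operatorname{avg}_j\mathbb E\tanh^2S_j$.

Write $S_j=\xi_j\mathcal E_j+\sum_t|w_{j,t}|Z_{j,t}$, and stop both sums just before the energy would exceed $z$. The stopped variable has second moment at most $2z^2+2z\le4z$, and it equals $S_j$ on $\{\mathcal E_j\le z\}$. This proves the first claim.

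For the second, $\exp(-\xi_jS_j+\mathcal E_j/2)$ is the final value of a mean-one exponential martingale. Markov's inequality gives $\Pr(\xi_jS_j\le0,\ \mathcal E_j\ge z)\le e^{-z/2}$. □

With $P_t=I$, we have $\mathcal E_j=sT$, so the lemma gives the $\Theta(1/s)$ baseline in Table 1.

**Proof of Theorem 4.2(a).** The statement is vacuous unless $c_\delta s^{-4/3}\ge1$. We may therefore assume that $s$ is small and $T\le T_*$. Apply Theorem 4.1 conditionally on $\xi$, and use (6). With probability at least $1-\delta$,

$$\mathcal E_j\le s+\kappa_\delta s^2T^{3/2}\le\delta,\tag{7}$$

provided $c_\delta$ is small enough. Lemma B.1 gives $\operatorname{Prog}^2\le5\delta$. □

**Proof of Theorem 4.3.** The bound on $t_1$ again lets us assume that $s$ is small. The average energy collected through time $t_1$ is at most $st_1\le\delta^2$. So at most $\delta d$ coordinates collect more than $\delta$ by then. For the standard initialization with $t_1\le c_\delta s^{-4/3}$, use (7) at horizon $t_1$ instead.

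All but $\delta d$ coordinates have $v_{j,t_0}\ge Q(\delta)\ge Q(q_i)$. For each of them, Lemma A.2 and (3) give, except with probability $\delta$,

$$\sum_{t=t_1+1}^Tw_{j,t}^2\le sT\cdot\frac{\kappa_\delta}{s\sqrt T}\cdot s^2\le\kappa_\delta s\le\delta.$$

Hence $\operatorname{avg}_j\Pr(\mathcal E_j>2\delta)\le3\delta$, and Lemma B.1 gives $\operatorname{Prog}^2\le11\delta$.

Now suppose the hypotheses fail with probability $\pi$. Run a second process on the same randomness, replacing $\omega_{j,t}$ by $\min\{\omega_{j,t},s\}$ in $P_t$ after time $t_0$. Our arguments apply to it, since they use only that $\omega_{j,t}\in[0,s]$ is determined by the past transcript. The two runs coincide and satisfy (3) with probability at least $1-\pi$. The modified run therefore has $\operatorname{Prog}^2\le11\delta+\pi$, and the progress of the two runs differs by at most $2\pi$. □

## C Proof of the Upper Bounds

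We prove Theorem 4.2(b) and (c). Let $k=T^{-1/2}$ and $\mu=\mathbb E(1+kZ^2)^{-1}$. Jensen's inequality gives $\mu\ge1/(1+k)\ge\beta$.

**1. Normalization.** Define

$$x_{j,t}=Y_{j,1}^{-2}\prod_{\tau=2}^t\frac1{\mu(1+kY_{j,\tau}^2)},\qquad\bar x_t=\operatorname{avg}_jx_{j,t}.$$

Equations (1) and (2) give

$$P_{t+1,jj}^2=\frac{(\mu/\beta)^{t-1}}{\beta k}\,x_{j,t}\ge x_{j,t}.$$

Thus $a_{j,t+1}=x_{j,t}/\bar x_t$ and $r_{t+1}^2\ge\bar x_t$. By (6) and Lemma A.1(c),

$$w_{j,t+1}^2\ge\frac{s\,x_{j,t}}{\max\{1,\bar x_t\}},\qquad\mathbb E[x_{j,t+1}\mid\mathcal F_t]\le x_{j,t}\big(1-c_3\min\{1,kw_{j,t+1}^2\}\big).\tag{8}$$

**2. Repairing the initial imbalance.** Set

$$\sqrt y=\max\{1,(\delta^2ksT)^{-1}\},\qquad\Lambda=\frac{6\sqrt y}{\delta},\qquad D=\frac{\Lambda}{ksy}\le6\delta T.$$

The function $f(x)=\min\{x,y^{3/4}x^{1/4}\}$ is increasing and concave, so $F_t=\operatorname{avg}_jf(x_{j,t})$ is a supermartingale. The density of $Y_{j,1}$ is at most $1/2$, so

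$$\mathbb EF_1\le\tfrac12\int_{\mathbb R} f(z^{-2})\,dz=3\sqrt y.$$

By Ville's inequality, $\Pr(\sup_tF_t>\Lambda/2)\le\delta$.

Let $\tau$ be the first time at which $\bar x_t\le\Lambda$ or $F_t>\Lambda/2$, and put $z_t=\bar x_t/\Lambda$. Consider $t<\tau$, so that $z_t>1$. For $x\le yz_t^{4/3}$ we have $x\le z_tf(x)$. Such coordinates contribute at most $z_tF_t\le\bar x_t/2$ to $\bar x_t$. By (8), every other coordinate has $kw_{j,t+1}^2\ge z_t^{1/3}/D$. Therefore

$$\mathbb E[z_{t+1}\mid\mathcal F_t]\le z_t-\frac{c_3}2\min\{z_t,z_t^{4/3}/D\}.$$

The function

$$\phi(z)=\log(1+z)+3D\big(1-(1+z)^{-1/3}\big)$$

is nonnegative, increasing and concave. For $z\ge1$ it satisfies $\phi'(z)\min\{z,z^{4/3}/D\}\ge1/3$. So $\phi(z_t)$ decreases by at least $c_3/6$ in conditional expectation at each step before $\tau$. Initially,

$$\mathbb E\log(1+\bar x_1)\le4\log\Big(1+\sum_j\mathbb E|Y_{j,1}|^{-1/2}\Big)\le4\log(1+3d).$$

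Optional stopping gives $\mathbb E\tau=O(\log(2d)+D)=O(\delta T)$. Apply Markov's inequality to $\tau$, and Ville's inequality to $\bar x$ from time $\tau$ onward. Except with probability $O(\delta)$,

$$\tau\le T/2\qquad\text{and}\qquad\bar x_t\le\Lambda/\delta\ \text{ for all }t\ge\tau.\tag{9}$$

**3. Energy of one coordinate.** Since $\mu\le1-k+3k^2$,

$$\mathbb E[\mu(1+kY_{j,t}^2)\mid\mathcal F_{t-1}]\le\exp(3k^2+kw_{j,t}^2).$$

Use Ville's inequality for the normalized product and Markov's inequality for $Y_{j,1}^2$. Because $k^2T=1$, except with probability $2\delta$ we have

$$x_{j,t}\ge\tfrac12\delta^2e^{-3-k\mathcal E_j}\qquad\text{for all }t\le T.$$

Put $z=2\log(1/\delta)$, and take $T$ large enough that $kz\le1$. If these events hold and $\mathcal E_j<z$, then (8) and (9) give

$$\mathcal E_j\ge\frac T2\cdot s\cdot\frac{\delta^2e^{-4}}2\cdot\frac\delta\Lambda=\frac{e^{-4}\delta^4}{24}\min\{sT,\ \delta^2s^2T^{3/2}\}.$$

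For $T\ge\kappa_\delta s^{-4/3}$ the right side exceeds $z$, a contradiction. Thus $\Pr(\mathcal E_j<z)=O(\delta)$, and Lemma B.1 proves (b).

For (c), omit the factor $Y_{j,1}^{-2}$ from $x_{j,t}$. Equation (8) still holds. By Ville's inequality, (9) holds with $\tau=\Lambda=1$, except with probability $\delta$. Step 3 then needs only $sT\ge\kappa_\delta$. □

## D Proof for SCP-Clip's Feedback

We prove Corollary 4.4 by checking the hypotheses of Theorem 4.3 with probability $1-o(1)$. Constants here may depend on $\beta$, $\eta_\rho$ and $C_l$. Note that $\sigma C/B=C_l/m$ and $\log d\le m\le\sqrt d$.

**1. A likely event.** The slack noise has standard deviation $\sqrt K/m\le\log^{-2/3}d$. By union bounds, with probability $1-o(1)$ the following hold for all $t\le d^2$:

- Both slack noises have magnitude at most $\min\{1,C_l\}/6$.
- Every $|Y_{j,t}|$ is at least $d^{-4}$.
- The average $\operatorname{avg}_jY_{j,t}^2$ is at most $9$.

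We work on this event. Rule (4) then gives

$$\left|\log\frac{\rho_{t+1}}{\rho_t}\right|\le2\eta_\rho,\qquad r_t\ge1\ \Longrightarrow\ \log\frac{\rho_{t+1}}{\rho_t}\le-\frac{\eta_\rho}4.\tag{10}$$

**2. The stabilizer becomes negligible.** For $t\ge2$, put $\tilde r_t=r_t/\sqrt{1-\beta^{t-1}}$. Since $v_t\ge\beta v_{t-1}$,

$$\tilde r_{t+1}\le\beta^{-1/2}\,\frac{\rho_{t+1}}{\rho_t}\,\tilde r_t.$$

When $\tilde r_t\ge(1-\beta)^{-1/2}$, we have $r_t\ge1$, and $\tilde r_t$ contracts by the fixed factor $\beta^{-1/2}e^{-\eta_\rho/4}<1$. Otherwise it grows by at most a constant factor. Also $\tilde r_2\le d^{O(1)}$. So there is a deterministic $t_0=O(\log d)$ with $r_t=O(1)$ for all $t_0\le t\le d^2$.

At these times $P_{t,jj}=O(1/G)$, and hence

$$\sqrt{\hat v_{j,t}}\ge\sqrt{1-\beta}\,|\tilde g_{j,t}|=\Omega(Gd^{-4}/m).$$

It follows that $\omega_{j,t+1}=O(m/d^2)\le s$.

**3. The squared gains accumulate.** Suppose that $\sum_{t=t_0+1}^{t_1}h_t^2<\log^2d$ for some $t_1\le d^2$. None of the constants below depends on $t_1$.

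Fix $k_0\in(0,1]$ with $\beta(1+36k_0)\le\sqrt\beta$. Only $O(\log^2d)$ steps in $(t_0,t_1]$ have $k_t\ge k_0$. By (10), $\log k_t$ changes by $O(1)$ per step, and $|\log k_{t_0+1}|=O(\log d)$. Thus $\log k_t\le O(\log^2d)$ throughout this interval.

Let $\bar\ell_t=\operatorname{avg}_j\log v_{j,t}$. Each of the first $t_0$ steps multiplies $1+\epsilon_{\rm num}^2+\max_jv_j$ by at most $d^{O(1)}$, so $\bar\ell_{t_0}\le O(\log^2d)$. At later steps, (2) and Jensen's inequality give

$$\bar\ell_t-\bar\ell_{t-1}\le\log\beta+\log(1+36k_t).$$

Summing separately over steps with $k_t<k_0$ and $k_t\ge k_0$ yields

$$\bar\ell_t\le O(\log^4d)-\tfrac t2\log(1/\beta)\qquad(t_0\le t\le t_1).$$

By the arithmetic–geometric mean inequality, $r_{t+1}^2\ge d^{-O(1)}e^{-\bar\ell_t}/k_{t+1}$. Hence $r_t\ge1$ for $t'\le t\le t_1$, where $t'=O(\log^4d)$ is deterministic.

By (10), $\log\rho_{t'}=O(\log^4d)$, and $\rho_t$ then decreases geometrically. So $k_t\ge1$ for $t''\le t\le t_1$, where $t''=O(\log^4d)$ is again deterministic. Choosing $t_1=t''+\lceil\log^2d\rceil$ contradicts our supposition.

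Since $\log d\ge\log(1/s)$, condition (3) holds with $t_1=O(\log^4d)=o(1/s)$. Theorem 4.3, applied with tolerance $\delta/2$ and $\pi=o(1)$, completes the proof. □
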